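\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\topic}[1]{\smallskip\noindent\emph{#1}}

\title{Are Parametric Markov Chains Monotonic\\ at Every Size?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Computable Approximate Cutoffs for Models with One Counter}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Parametric Markov chains usually come in families indexed by a size constant $N$, such as a buffer capacity or a retry limit. This paper analyses all instances at once, for families with one counter bounded by $N$, any number of parameters, and any graph-preserving semialgebraic region. We define an index $\beta\in[0,1]$ that is $0$ iff graph-based reachability orders certify every instance, and at most $1/2$ iff every instance is monotonic increasing. We prove that $\beta$ can be computed to any precision. This decides monotonicity of all instances unless $\beta=1/2$. For every such family, the extremal reachability probabilities and the largest violation of monotonicity can be computed to any precision too, and are attained up to that precision below a computable size. The proofs need no number-theoretic conjecture, but give no complexity bound. Removing the exception $\beta=1/2$ would decide the Positivity problem. With several size constants, neither the maximal probability nor the largest violation can be approximated.
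\end{abstract}

\section{Introduction}
A probabilistic model checker computes the probability that a Markov chain (MC) reaches a set of target states. Unknown transition probabilities can be written as polynomials over real parameters, which gives a parametric Markov chain (pMC)~\cite{Daws}. Analysing a pMC is expensive, but becomes much cheaper once the reachability probability is known to be monotonic in a parameter. Spel, Junges and Katoen~\cite{SJK} showed that monotonicity can often be read off the graph of a pMC by ordering its states.

Their benchmarks have a second kind of unknown. Each is a short program with size constants, such as a number of retransmissions or the capital of a gambler, and each choice of the constants gives another pMC. The experiments in~\cite{SJK} report on three sizes per model. One would like to know whether the \emph{model} is monotonic, whatever its size. Small instances can be misleading (Example~\ref{ex:retry}), and methods for a single pMC do not say how many instances must be inspected.

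This paper answers the question, up to one borderline case, for models with one counter ranging over $\{0,\dots,N\}$. The counter may be incremented, decremented, reset, and tested against both ends. Parameters may be shared freely. The region is any graph-preserving semialgebraic set, and need not be closed. We show the following.
\begin{itemize}
\item A \emph{cancellation index} $\beta\in[0,1]$ extends the graph-based criterion of~\cite{SJK} to an exact one. That criterion holds in all instances iff $\beta=0$, and all instances are monotonic increasing iff $\beta\le 1/2$ (Theorem~\ref{thm:index}).
\item The index can be computed to any precision. So can the extremal reachability probabilities and the largest violation of monotonicity, taken over all sizes and all parameter values. For every $\eps>0$ there is a computable \emph{cutoff} beyond which larger instances change these numbers by at most $\eps$ (Theorem~\ref{thm:main}). In particular, monotonicity of all instances is decided whenever $\beta\neq1/2$.
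\item An algorithm without this exception would decide the Positivity problem for linear recurrences. With several size constants, the maximal probability and the largest violation cannot be approximated (Theorem~\ref{thm:limits}).
\end{itemize}

There are two obstacles. First, the probabilities involve $N$-th powers of complex eigenvalues, which oscillate with both $N$ and the parameters. We prove that, up to a small \emph{relative} error, powers of non-negative matrices need only positive real bases, uniformly in the matrix (Theorem~\ref{thm:normal}). Second, one must then reason about terms $\lambda^N$ in which base and exponent are both unbounded variables. The general decision procedure for such statements relies on Schanuel's conjecture~\cite{MW}. We prove that two families of algebraic inequalities suffice once a relative error is allowed (Theorem~\ref{thm:powers}). The resulting algorithm establishes computability. We claim no bound on its running time. All proofs are in the appendix.

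\section{Preliminaries and Problem Statement}
A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. Inputs to algorithms have rational coefficients. We use effective quantifier elimination over the reals freely~\cite{BPR}. For $F,G\ge0$, the \emph{share} of $F$ is $\sh(F,G)=F/(F+G)$, with $\sh(0,0)=0$.

\begin{definition}[pMC]
A \emph{pMC} $\M=(S,s_I,T,V,\Pm)$ consists of finitely many states $S$, an initial state $s_I$, targets $T\subseteq S$, finitely many parameters $V$, and a matrix $\Pm\colon S\times S\to\Q[V]$ whose rows sum to the constant $1$. A \emph{region} $R\subseteq\R^V$ is \emph{graph-preserving} if every non-zero entry of $\Pm$ is positive on $R$.
\end{definition}

Let $v_s(u)$ be the probability of reaching $T$ from $s$ under $u\in R$. We call $\M$ \emph{monotonic increasing} in $p\in V$ on $R$ if $\partial_p v_{s_I}\ge0$ on $R$. On a box whose $p$-side is not a single point, this is the usual notion. The decreasing case follows by substituting $-p$ for $p$.

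A state is \emph{undecided} if it lies outside $T$ and can reach $T$. We treat all other states as absorbing. A \emph{reachability order}~\cite{SJK} is a pre-order $\preceq$ such that $t'\preceq t$ implies $v_{t'}\le v_t$ on $R$. We say that it \emph{certifies} $\M$ if, for all reachable undecided states $s$, all states $t,t'$ and all $u\in R$,
\begin{equation}\label{eq:local}
\partial_p\Pm(s,t)(u)>0>\partial_p\Pm(s,t')(u)\quad\text{implies}\quad t'\preceq t .
\end{equation}
This is the local condition of~\cite{SJK}, relaxed so that only successors between which probability moves have to be comparable. The largest order that depends on the graph alone is the following: $t'\sqsubseteq t$ iff $v_{t'}\le v_t$ in every MC with the graph of $\M$.

\begin{definition}[Template]
A \emph{template} has a finite set $Q$ of control states and an initial state $q_I\in Q$. For each $q\in Q$ and each of the guards $i=0$, $0<i<N$ and $i=N$, it says whether $q$ is a target, and gives a distribution with probabilities in $\Q[V]$ over pairs of a control state and an update
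\[ i:=i-1,\qquad i:=i,\qquad i:=i+1,\qquad i:=0,\qquad i:=N . \]
Updates must keep $i$ within $\{0,\dots,N\}$. For $N\ge1$, the \emph{instance} $\M_N$ is the resulting pMC on $Q\times\{0,\dots,N\}$ with initial state $(q_I,0)$.
\end{definition}

We write $f_N$ for the reachability probability of $\M_N$. From now on, $R$ is a non-empty semialgebraic region on which all non-zero probabilities of the template are positive.

\begin{example}
Templates describe the gambler's ruin with goal $N$, the zeroconf protocol with $N$ probes, a queue of capacity $N$ in a finite random environment, and reachability within $N$ steps in any fixed pMC.
\end{example}

\begin{example}\label{ex:retry}
A sender makes up to $N$ attempts, each of which succeeds with probability $p$. After a success it resets the counter, and a final step fails with probability $\gamma p$, where $\gamma=10^{-6}$. Then $f_N=(1-(1-p)^N)(1-\gamma p)$ and
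\begin{equation}\label{eq:retry}
\partial_pf_N=N(1-p)^{N-1}(1-\gamma p)-\gamma\bigl(1-(1-p)^N\bigr).
\end{equation}
On $R=[1/4,1/2]$, the first twenty instances are monotonic increasing, but $\M_{30}$ is not.
\end{example}

\begin{example}\label{ex:race}
In a \emph{race} between two experiments with success probabilities $A$ and $B$, a fair coin selects an experiment, and this is repeated until the selected one succeeds. The first wins with probability $\sh(A,B)$. So some template has $f_N=p^N/(p^N+q)$ on $(0,1)^2$. These functions do not converge uniformly, and exponentially small terms determine their values.
\end{example}

\subsubsection*{Problem statement.}
Given a template, a parameter $p$ and a region $R$, determine whether \emph{every} instance is monotonic increasing in $p$ on $R$, and quantify the failure by the \emph{defect}
\[ \Delta=\sup\{f_N(u)-f_N(u')\}. \]
The supremum is over all $N\ge1$ and all $u,u'\in R$ that agree outside $p$ and have $u(p)\le u'(p)$.

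\section{An Exact Criterion for Monotonicity}
In this section, we split the derivative into a part that reachability orders account for and a part that works against them.

\head{Forests.}
Fix a pMC. A \emph{forest} selects one successor for each undecided state, without creating a cycle. Its weight is the product of the selected probabilities. Draw a forest with probability proportional to its weight. By the matrix-tree theorem, $v_t$ is the probability that the path from $t$ in this forest ends in $T$~\cite{PT}. Let $X(t,t')$ be the probability that the path from $t$ ends in $T$ and the path from $t'$ does not. Then
\begin{equation}\label{eq:diff}
v_t-v_{t'}=X(t,t')-X(t',t).
\end{equation}

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. When $p$ grows, an undecided state $s$ moves probability from $t'$ to $t$ at the rate
\[ m_s(t,t')=\frac{(\partial_p\Pm(s,t))_+\cdot(\partial_p\Pm(s,t'))_-}{\sum_{t''}(\partial_p\Pm(s,t''))_+}, \]
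where $0/0=0$. Let $w_s$ be the expected number of visits to $s$, and put
\[ I^+=\sum_{s,t,t'}w_s\,m_s(t,t')\,X(t,t'),\qquad I^-=\sum_{s,t,t'}w_s\,m_s(t,t')\,X(t',t), \]
with $s$ ranging over the undecided states.

\begin{lemma}\label{lem:split}
We have $\partial_pv_{s_I}=I^+-I^-$. Moreover, $I^-$ vanishes on $R$ iff $\sqsubseteq$ certifies $\M$.
\end{lemma}

\head{The cancellation index.}
For a template, let $I_N^\pm$ be these functions for $\M_N$.

\begin{definition}[Cancellation index]
The \emph{cancellation index} of a template for $p$ and $R$ is
\[ \beta=\sup_{N\ge1}\ \sup_{u\in R}\ \sh\bigl(I_N^-(u),I_N^+(u)\bigr). \]
\end{definition}

\begin{theorem}\label{thm:index}
The graph-based order $\sqsubseteq$ certifies every instance iff $\beta=0$. Every instance is monotonic increasing in $p$ on $R$ iff $\beta\le1/2$.
\end{theorem}

\begin{example}
The gambler's ruin has $\beta=0$. In Example~\ref{ex:retry}, $I_N^+$ and $I_N^-$ are the two terms of~\eqref{eq:retry}, so $\beta=1$. Now consider $N$ rounds, each of which requires a coin with bias $p$ to show heads, heads, tails. No reachability order certifies these instances, because of the third toss. Here $I_N^+=2Nf_N/p$ and $I_N^-=Nf_N/(1-p)$. On $R=(0,3/5]$ we get $\beta=3/7$, so all instances are monotonic increasing.
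\end{example}

\section{Automatically Analysing All Instances}
The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Given a template, a parameter $p$, a non-empty graph-preserving semialgebraic region $R$ and a rational $\eps>0$, one can compute
\[ \beta,\qquad \Delta,\qquad \sup_{N\ge1,\,u\in R}f_N(u),\qquad \inf_{N\ge1,\,u\in R}f_N(u) \]
up to an additive error $\eps$. One can also compute a number $N_0$ such that restricting to $N\le N_0$ changes none of them by more than $\eps$.
\end{theorem}

\begin{corollary}\label{cor:decide}
There is an algorithm that, given a template, $p$ and $R$ as above, halts whenever $\beta\ne1/2$. When it halts, it correctly reports whether all instances are monotonic increasing in $p$ on $R$.
\end{corollary}

The algorithm approximates $\beta$ until it is separated from $1/2$. Its answers concern exact monotonicity. It can fail to halt only if all instances are monotonic increasing and $I_N^-/I_N^+$ comes arbitrarily close to~$1$.

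We first express all four quantities by powers of non-negative matrices (Sect.~\ref{sec:matrices}). We then remove the oscillation (Sect.~\ref{sec:normal}) and the powers (Sect.~\ref{sec:powers}), and finally assemble the algorithm (Sect.~\ref{sec:alg}).

\subsection{From templates to matrices}\label{sec:matrices}
A \emph{positive sequence} on $R$ is a sequence of functions
\[ F_N(u)=x(u)^\top A(u)^N y(u)\qquad(N\ge1), \]
where the entries of the vectors $x,y$ and of the square matrix $A$ are non-negative semialgebraic functions on $R$. Block sums and Kronecker products show that positive sequences are closed under sums and products.

A run of $\M_N$ can move back and forth along the counter, but a forest can be read in one pass from $0$ to $N$. This gives the next lemma.

\begin{lemma}\label{lem:transfer}
Let $D_N>0$ be the total weight of the forests of $\M_N$. Then $D_Nf_N$, $D_N(1-f_N)$, $D_N^2I_N^+$ and $D_N^2I_N^-$ are positive sequences, and representations of them can be computed.
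\end{lemma}

Theorem~\ref{thm:main} thus reduces to a statement about matrices.

\begin{theorem}\label{thm:ratio}
Given positive sequences $F,G$ on a non-empty semialgebraic set $R$ and a rational $\eps>0$, one can compute
\[ \sigma=\sup_{N\ge1,\,u\in R}\sh\bigl(F_N(u),G_N(u)\bigr) \]
up to $\eps$, and an $N_0$ such that the supremum over $N\le N_0$ is at least $\sigma-\eps$.
\end{theorem}

\subsection{Removing the oscillation}\label{sec:normal}
By Example~\ref{ex:race}, additive approximations of $F_N$ and $G_N$ are of no use. Keeping only the dominant eigenvalue does not work either. As $u$ varies, eigenvalues can collide and the coefficient of the dominant one can tend to zero. The following approximation is uniform in the matrix.

\begin{theorem}\label{thm:normal}
Given $d\ge1$ and a rational $\delta>0$, one can compute integers $L\ge2$ and $n_0\ge1$ and semialgebraic functions $\lambda_j(A)>0$ and $g_j(x,A,y,n)\ge0$ such that
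\[ e^{-\delta}\,x^\top A^{Ln}y\ \le\ \sum_{j=1}^d g_j(x,A,y,n)\,\lambda_j(A)^n\ \le\ e^{\delta}\,x^\top A^{Ln}y \]
for all non-negative $x,y\in\R^d$ and $A\in\R^{d\times d}$ and all integers $n\ge n_0$. The $g_j$ are defined for all real $n>0$.
\end{theorem}

The proof picks a state that carries a large part of the Perron eigenvectors. The total weight of the paths through this state, divided by its exponential growth, varies slowly with $n$. It is therefore close to its average over a random length, and this average is a rational function of $n$. The remaining paths are treated recursively.

One consequence is that larger instances do not become ever less monotonic.

\begin{corollary}\label{cor:pieces}
For every template, region $R$ as above and $\eps>0$, there is a number $K$ with the following property. For every $N$ and every line segment in $R$, the restriction of $f_N$ to the segment is within $\eps$ of a function with at most $K$ monotonic pieces.
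\end{corollary}

\subsection{Removing the powers}\label{sec:powers}
We replace each power $\lambda_j^n$ by a fresh variable $r_j$, and retain only algebraic consequences of $r_j=\lambda_j^n$. For $a\in\Q^k$, write $r^a=\prod_jr_j^{a_j}$. For an integer $M\ge1$, let $E_M$ be the set of all $(n,\lambda,r)\in[M,\infty)\times\R_{>0}^k\times\R_{>0}^k$ with
\begin{equation}\label{eq:axioms}
r^a\ge1+n(\lambda^a-1)\qquad\text{and}\qquad\bigl(\lambda^a\ge1\ \Rightarrow\ r^a\ge\lambda^{Ma}\bigr)
\end{equation}
for all $a$ whose numerators and denominators have absolute value at most $M$. The sets $E_M$ are semialgebraic and decrease with $M$. By Bernoulli's inequality, $E_M$ contains every point with $n\ge M$ and $r_j=\lambda_j^n$ for all $j$. In the limit, these relaxations lose only an arbitrarily small relative error.

\begin{theorem}\label{thm:powers}
Let $W$ be a semialgebraic set, with real coefficients, that meets $E_M$ for every $M$. Then for every $\delta>0$ and every sufficiently large $n$ there is a point $(n,\lambda,r)\in W$ with $\lambda,r>0$ and
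\[ e^{-\delta}\lambda_j^n\le r_j\le e^{\delta}\lambda_j^n\qquad(j=1,\dots,k). \]
\end{theorem}

\begin{example}
Let $k=1$. The set given by $r=n$ and $\lambda=1+n^{-1/2}$ misses $E_M$ for large $M$, as $a=1/4$ shows. The set given by $r=n$ alone meets every $E_M$. Its solutions have $\lambda\approx1+(\log n)/n$, and no semialgebraic curve follows them.
\end{example}

\subsection{The algorithm}\label{sec:alg}
Let $\delta=\eps/4$, and pad $F$ and $G$ to a common dimension $d$. Write $N=Ln+h$ with $0\le h<L$, and absorb $A^h$ into $y$. For each $h$, Theorem~\ref{thm:normal} approximates $F_N$ by $\sum_{j\le d}g_j(u,n)\lambda_j(u)^n$, and $G_N$ by a similar sum over $d<j\le2d$. Let $W_h(c)$ be the set of all $(n,\lambda(u),r)$ with $n\ge1$, $u\in R$, $r\in\R_{>0}^{2d}$ and
\[ \sh\Bigl(\sum_{j\le d}g_j(u,n)\,r_j,\ \sum_{j>d}g_j(u,n)\,r_j\Bigr)>c . \]
Algorithm~\ref{alg:main} treats small instances exactly and all remaining ones through the relaxation. Each step is carried out by quantifier elimination. Theorem~\ref{thm:powers} is needed only for termination.

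\begin{algorithm}[h]
\caption{Computing a cutoff}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Positive sequences $F,G$ on $R$, precision $\eps=4\delta$
\ENSURE A number in $[\sigma-\eps,\sigma]$ and a cutoff $N_0$
\FOR{$M=n_0,n_0+1,\dots$}
\STATE $\sigma_M\gets\sup\{\sh(F_N(u),G_N(u))\mid 1\le N<LM,\ u\in R\}$
\IF{$W_h(\sigma_M+3\delta)\cap E_M=\emptyset$ for all $0\le h<L$}
\RETURN $\sigma_M$ and $N_0=LM$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Limits of the Approach}
The Positivity problem asks whether all terms of a rational linear recurrence sequence are non-negative. Its decidability is a long-standing question.

A \emph{template with several size constants} $N_0,\dots,N_k$ still has a single counter. Each control state refers to one of the constants in its guards and updates, and the constant in use changes only when the counter is reset to $0$.

\begin{theorem}\label{thm:limits}
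\begin{enumerate}
\item If it is decidable whether all instances of a template are monotonic increasing, even with one parameter, then Positivity is decidable.
\item For templates with several size constants and graph-preserving semialgebraic regions, no algorithm approximates the supremum of the reachability probabilities, or the defect, to a given precision.
\end{enumerate}
\end{theorem}

Two counters with a common bound $N$ are also out of reach. They can simulate a Minsky machine until it halts or overflows, and the supremum is then $1$ or $0$ according to whether the machine halts.

\section{Related Work}
\topic{Monotonicity.}
Reachability orders were introduced in~\cite{SJK} and combined with parameter lifting in~\cite{SJK21}. Mertens \emph{et al.}~\cite{MQK} derive monotonicity of a composed system from its components. These methods analyse one finite model at a time. They also use numerical information about the region, and can then succeed where the graph-based order fails. Gainer \emph{et al.}~\cite{GHS} reuse computations between instances of a family. We know of no earlier algorithm that bounds all instances with a guarantee of termination. The order $\sqsubseteq$ is the never-worse relation of Le Roux and P\'erez~\cite{LP}, who relate it to disjoint paths. Lemma~\ref{lem:split} is a signed analogue of Russo's formula~\cite{Russo}.

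\topic{Counters and matrix powers.}
Br\'azdil \emph{et al.}~\cite{BKK} analyse chains with one unbounded counter and fixed probabilities. The closest work to Theorem~\ref{thm:ratio} is that of Chistikov \emph{et al.}~\cite{CKMP} on the ratio of two non-negative weighted automata without parameters. They show that boundedness of the ratio is coNP-complete over one letter, and decidable for bounded languages under Schanuel's conjecture. Over general alphabets, the supremum cannot be approximated. Theorem~\ref{thm:ratio} concerns one letter, but an arbitrary semialgebraic family of weights. Baier \emph{et al.}~\cite{Orbit} decide point-to-point reachability for matrices with one parameter and prove Skolem-hardness for two. Neumann~\cite{Neumann} decides Positivity on instances whose answer is stable under perturbation.

\topic{Real exponentiation.}
The real exponential field is o-minimal~\cite{Wilkie}, and decidable under Schanuel's conjecture~\cite{MW}. Gao \emph{et al.}~\cite{GAC} decide its sentences up to a numerical perturbation, unconditionally, if all variables are bounded. In Theorem~\ref{thm:powers} the variables are unbounded and the polynomial constraints are kept exact. The idea that a few order and growth axioms govern exponentiation at infinity is due to Ressayre~\cite{Ressayre} and van den Dries, Macintyre and Marker~\cite{DMM}.

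\topic{Other tools.}
Lemma~\ref{lem:transfer} is an instance of the transfer-matrix method for recursively built graphs~\cite{FM}. Averaging over a random horizon is known as Erlangisation~\cite{AAU}. Inequality~\eqref{eq:smooth} is a discrete relative of Newman's inequality for exponential sums~\cite{Newman}.

\section{Conclusion and Future Work}
For pMCs with one counter and one size constant, finitely many instances determine the cancellation index, the defect and the extremal probabilities up to any precision, and their number can be computed. This decides monotonicity at every size unless $\beta=1/2$. Open problems include bounds on the cutoff, which our compactness argument does not provide, and the synthesis of one parameter value that is good for all sizes.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:split} and Theorem~\ref{thm:index}}
We use the following tree formulas~\cite{PT}. Let $D>0$ be the total weight of all forests.
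\begin{itemize}
\item $Dv_t$ is the total weight of the forests in which the path from $t$ ends in $T$.
\item For undecided $s$, $Dw_s$ is the total weight of the \emph{$s$-forests}. These are the acyclic selections of a successor for each undecided state other than $s$, in which the path from $s_I$ ends in $s$.
\end{itemize}
Differentiating the equations $v_s=\sum_t\Pm(s,t)v_t$ and solving for the derivatives gives
\[ \partial_pv_{s_I}=\sum_sw_s\sum_t\partial_p\Pm(s,t)\,v_t . \]
Since $\sum_t\partial_p\Pm(s,t)=0$, we have $\sum_{t'}m_s(t,t')=(\partial_p\Pm(s,t))_+$ and $\sum_tm_s(t,t')=(\partial_p\Pm(s,t'))_-$. The inner sum therefore equals $\sum_{t,t'}m_s(t,t')(v_t-v_{t'})$. With~\eqref{eq:diff}, this yields $\partial_pv_{s_I}=I^+-I^-$.

Whether $X(t',t)$ vanishes depends only on the graph. If it vanishes, then $t'\sqsubseteq t$ by~\eqref{eq:diff}. Otherwise, some forest leads $t'$ into $T$ and leads $t$ to a state that cannot reach $T$. Giving its edges probabilities close to $1$ makes $v_{t'}>v_t$. Hence $t'\sqsubseteq t$ iff $X(t',t)=0$. Also, $w_s\,m_s(t,t')>0$ iff $s$ is reachable and the premise of~\eqref{eq:local} holds. This proves the lemma.

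Theorem~\ref{thm:index} follows, as $\sh(I^-,I^+)=0$ iff $I^-=0$, and $\sh(I^-,I^+)\le1/2$ iff $I^-\le I^+$.\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}
We treat $D_N^2I_N^+$. The case of $I_N^-$ is symmetric, and the other two need just one forest and no marked state. By the tree formulas, $D_N^2I_N^+$ is a sum over the following data: an undecided state $s$, two successors $t,t'$ of $s$, an $s$-forest, and a forest that leads $t$ but not $t'$ into $T$. Each term is $m_s(t,t')$ times the weights of the two forests.

Encode these data by a word with positions $0,\dots,N$. The letter at position $i$ records:
\begin{itemize}
\item which of $i=0$, $i=1$, $i=N-1$ and $i=N$ hold;
\item for each $q$ and each of the two forests, the successor selected at $(q,i)$, if any;
\item if $s=(q,i)$, the control state $q$ and the successors $t,t'$.
\end{itemize}
A successor is named by the first pair of a control state and an update that leads to it, so the encoding is unique. The first item determines the guard and which updates coincide. Hence each letter has a non-negative semialgebraic weight on $R$, independent of $N$, such that the term is the product of the weights of its letters.

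The edge relation of $\M_N$ is first-order definable on the positions, and a set of states is a $Q$-tuple of sets of positions. So reachability, being undecided and acyclicity are definable in monadic second-order logic, and so is the set of valid encodings. By B\"uchi's theorem~\cite{Buchi}, one can compute a deterministic finite automaton for this set. Let $A(u)$ be the matrix whose entry for two automaton states is the total weight of the letters leading from the first to the second. Let $x$ and $y$ indicate the initial and the accepting states. Then $D_N^2I_N^+=x^\top A^N(Ay)$.\qed

\subsection{Proof of Theorem~\ref{thm:normal}}
Put $L=(2d+1)!$ and $c=(2d)^{-4dL}$. We start with two auxiliary lemmas.

\begin{lemma}\label{lem:sector}
One can compute $C\ge1$ from $d$ such that $|1-z|\le C(1-|z|)$ for every eigenvalue $z$ of $A^L$, for all non-negative $A\in\R^{d\times d}$ with spectral radius at most $1$.
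\end{lemma}
\begin{proof}
A non-zero eigenvalue of $A$ belongs to an irreducible diagonal block. Scaling by its Perron vector makes this block substochastic. So it suffices to treat the set $\Omega$ of eigenvalues of $P^L$, where $P$ ranges over the stochastic matrices of order $d+2$.

The set $\Omega$ is compact. It meets the unit circle only in $1$, because eigenvalues of $P$ of modulus $1$ are roots of unity of order at most $d+2$. By Dmitriev and Dynkin~\cite{DD}, every eigenvalue $z$ of a stochastic matrix of order $d+2\ge3$ satisfies
\[ \operatorname{Re}z+|\operatorname{Im}z|\tan\frac{\pi}{d+2}\le1 . \]
Let $\kappa=\sin(\pi/(d+2))$. If $z\in\Omega$ and $|1-z|\le\kappa$, this gives
\[ |z|^2\le1-2\kappa|1-z|+|1-z|^2\le1-\kappa|1-z| , \]
and hence $|1-z|\le(2/\kappa)(1-|z|)$. On the rest of $\Omega$, the value $1-|z|$ is bounded away from $0$. So a constant $C$ exists. For each integer $C$ the claim is a first-order sentence over the reals, so a valid $C$ can be found by search.\qed
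\end{proof}

\begin{lemma}\label{lem:return}
Let $P$ be a stochastic matrix with a stationary distribution $\pi$, and let $\pi_s\ge1/d$. Then $P^{Lt}(s,s)\ge c$ for all integers $t\ge0$.
\end{lemma}
\begin{proof}
The expected number of visits to $s$ up to a given time is largest when the chain starts in $s$. Comparing with a start in $\pi$, we get for $P'\in\{P,P^L\}$ that
\[ \sum_{t=0}^nP'^{\,t}(s,s)\ge(n+1)/d . \]
For $P'=P$ and $n=2d$, this yields some $1\le l\le2d$ with $P^l(s,s)\ge1/(2d)$. As $l$ divides $L$, the set $H=\{t\ge0\mid P^{Lt}(s,s)\ge(2d)^{-L}\}$ contains $0$ and $1$. For $P'=P^L$, the inequality yields $|H\cap[0,n]|\ge(n+1)/(2d)$. Since $1\in H$, it follows that $|H\cap[1,n]|\ge n/(4d)$ for all $n\ge1$. That is, $H$ has Schnirelmann density at least $1/(4d)$.

By Mann's theorem~\cite{Mann}, the sum of two sets that contain $0$ and have densities $\alpha,\alpha'$ has density at least $\min(1,\alpha+\alpha')$. So every $t\ge0$ is a sum of $4d$ elements of $H$. Return probabilities are supermultiplicative, and the claim follows.\qed
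\end{proof}

\head{Splitting off one term.}
Let $A$ have spectral radius $\rho>0$. Take an irreducible diagonal block with spectral radius $\rho$ and positive right eigenvector $\eta$. On this block, $P(i,j)=A_{ij}\eta_j/(\rho\eta_i)$ is stochastic. Choose a state $s$ whose stationary probability under $P$ is at least $1/d$. Then $(A^l)_{ss}=\rho^lP^l(s,s)$. Taking the least eligible $s$ makes it a semialgebraic function of $A$.

Let $A'$ be $A$ with row and column $s$ set to zero. Put
\[ B=(A/\rho)^L,\qquad B'=(A'/\rho)^L,\qquad b_n=x^\top(B^n-B'^{\,n})y\ \ge0 . \]
Then $x^\top A^{Ln}y=\rho^{Ln}b_n+x^\top A'^{\,Ln}y$. After at most $d$ repetitions the remaining matrix is nilpotent, and its $L$-th power is zero. Unused terms get $\lambda_j=1$ and $g_j=0$. It thus suffices to approximate $b_n$, with small relative error, by a non-negative semialgebraic function.

\head{The sequence is almost increasing.}
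For $m\ge1$, the number $x^\top(A^m-A'^{\,m})y$ is the total weight of the paths of length $m$ that visit $s$. Cutting them at the first and last visit writes it as
\[ \sum_{i+l+j=m}\alpha_i\,(A^l)_{ss}\,\alpha'_j , \]
with $\alpha_i,\alpha'_j\ge0$ independent of $m$. By Lemma~\ref{lem:return}, $(A^{l+Lt})_{ss}\ge c\rho^{Lt}(A^l)_{ss}$. Together with $b_0=0$, this gives
\begin{equation}\label{eq:quasi}
b_m\le b_n/c\qquad(0\le m\le n).
\end{equation}

\head{The sequence varies slowly.}
For a complex polynomial $\varphi=\sum_l\varphi_lz^l$, let $\langle\varphi\rangle=\sum_l\varphi_lb_l$ and $\|\varphi\|=\sum_l|\varphi_l|$. Let $z_1,\dots,z_{2d}$ be the eigenvalues of $B$ and $B'$, with multiplicities. By Cayley--Hamilton, $\langle\varphi\rangle=0$ whenever $\prod_i(z-z_i)$ divides $\varphi$.

Let $n\ge2d$, let $m=\lfloor n/(2d)\rfloor$, and let $\chi(z)=(1+z+\dots+z^{m-1})/m$. If $z_i\ne1$, then Lemma~\ref{lem:sector} gives $|z_i|<1$ and
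\[ |\chi(z_i)|=\frac{|1-z_i^m|}{m\,|1-z_i|}\ge\frac{1-|z_i|^m}{mC(1-|z_i|)}\ge\frac{|z_i|^m}{C} . \]
In particular $\chi(z_i)\neq0$. So $\gamma_i=z_i^m/\chi(z_i)$ satisfies $|\gamma_i|\le C$, also when $z_i=1$. The polynomial $z^m-\gamma_i\chi$ vanishes at $z_i$. Expanding the product gives
\[ \prod_{i=1}^{2d}(z^m-\gamma_i\chi)=z^{2dm}-\chi\psi,\qquad\|\psi\|\le(1+C)^{2d},\quad\deg\psi\le(2d-1)m . \]
Multiply by $z^{n-2dm}(z-1)$ and apply $\langle\cdot\rangle$. The left-hand side yields $0$, so
\[ b_{n+1}-b_n=\tfrac1m\bigl\langle z^{n-2dm}(z^m-1)\psi\bigr\rangle . \]
The polynomial in the brackets has degree at most $n$, and $m\ge n/(4d)$. With~\eqref{eq:quasi} and $K=\lceil8d(1+C)^{2d}/c\rceil$, we obtain
\begin{equation}\label{eq:smooth}
|b_{n+1}-b_n|\le\frac Kn\,b_n\qquad(n\ge2d).
\end{equation}
Consequently, for all $n\ge4d$ and $m\ge0$,
\begin{equation}\label{eq:modulus}
|b_m-b_n|\le\frac{2K}{c}\,\Bigl|\frac mn-1\Bigr|\,\max\Bigl(1,\frac mn\Bigr)^{K}b_n .
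\end{equation}
For $m\ge n$, note that~\eqref{eq:smooth} implies $b_l\le(l/n)^Kb_n$ for $l\ge n$, and sum~\eqref{eq:smooth} from $n$ to $m-1$. For $n/2\le m<n$, sum~\eqref{eq:smooth} and use~\eqref{eq:quasi}. For $m<n/2$, inequality~\eqref{eq:quasi} alone suffices.

\head{Averaging.}
For real $n>0$, let $J$ be a sum of $n_0$ independent geometric variables on $\{0,1,\dots\}$, each with mean $\mu=n/n_0$. As $B$ and $B'$ have spectral radius at most $1$,
\[ g:=\mathbb E\,b_J=x^\top\Bigl[\bigl(I+\mu(I-B)\bigr)^{-n_0}-\bigl(I+\mu(I-B')\bigr)^{-n_0}\Bigr]y . \]
This is a non-negative semialgebraic function of $(x,A,y,n)$.

Let $n\ge n_0\ge4d$ be an integer. Then $\mathbb E(J/n-1)^2=1/n+1/n_0\le2/n_0$. The $2K$-th moment of one geometric variable is at most $(2K)!\,(1+\mu)^{2K}$. Since $\mu\ge1$, convexity gives $\mathbb E(J/n)^{2K}\le(2K)!\,4^K$. By~\eqref{eq:modulus} and Cauchy--Schwarz,
\[ |g-b_n|\le\frac{2K}{c}\sqrt{\frac{2\,(1+(2K)!\,4^K)}{n_0}}\;b_n . \]
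The constants $K$ and $c$ depend only on $d$. Choose $n_0$ so that the factor before $b_n$ is at most $1-e^{-\delta}$.\qed

\subsection{Proof of Theorem~\ref{thm:powers}}
We may assume that $n,\lambda,r$ are positive on $W$. We first describe a limit of points of $W\cap E_M$ by its orders of magnitude. We then find real points of $W$ with the same pattern of magnitudes, and adjust them by a fixed-point argument.

Choose a point in each $W\cap E_M$. In a non-principal ultrapower ${}^*\R$, these points define a point $\zeta=(n,\lambda,r)$ of ${}^*W$ with $n$ infinite, which satisfies~\eqref{eq:axioms} for all $a\in\Q^k$ and all $M$. We write $\st$ for the standard part, $y\ll z$ if $z>0$ and $y/z$ is infinitesimal, and $y\sim z$ if $y/z-1$ is infinitesimal.

\head{Step 1: Consequences of the inequalities.}
Consider the $\Q$-linear maps $U(a)=\log r^a$ and $Y(a)=n\log\lambda^a$ at $\zeta$. Since $\lambda^a-1\ge\log\lambda^a$, the first inequality in~\eqref{eq:axioms}, applied to $a/q$, gives
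\[ U(a)\ge q\log\bigl(1+Y(a)/q\bigr) \]
for all positive integers $q>-Y(a)$. We conclude:
\begin{enumerate}
\item[(i)] If $Y(a)\ge0$, then $U(a)\ge0$.
\item[(ii)] If $Y(a)$ is finite, then $U(a)-Y(a)$ is infinitesimal. To see this, use $\pm a$ and let $q$ grow.
\item[(iii)] If $Y(a)$ is positive infinite, then $U(a)\gg\log Y(a)$. By the second part of~\eqref{eq:axioms}, also $U(a)\gg\log\lambda^a$.
\item[(iv)] If $Y(a)$ and $Y(a')$ are positive infinite, then $U(a)/U(a')$ and $Y(a)/Y(a')$ have the same standard part in $[0,\infty]$. To see this, apply (i) to $\pm(a-qa')$ for rational $q$.
\end{enumerate}

\head{Step 2: Coordinates for the orders of magnitude.}
Call positive infinite numbers $\xi_1,\dots,\xi_l$ \emph{separated} if their indices can be grouped into blocks $1,2,\dots$ with scales $\Xi_1\ll\Xi_2\ll\cdots$ as follows. For $i$ in block $b$ we have $\xi_i\sim c_i\Xi_b$, and within each block the reals $c_i>0$ are linearly independent over $\Q$.

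A \emph{form} is a rational linear form in $l$ variables. For a non-zero form $\ell$, let $b(\ell)$ be the highest block that occurs in it. Let $c_\ell\neq0$ be the value of that block's part of $\ell$ at the $c_i$. Then
\begin{equation}\label{eq:lead}
\ell(\xi)\sim c_\ell\,\Xi_{b(\ell)} .
\end{equation}
In particular, separated numbers are linearly independent modulo finite numbers.

Let a $\Q$-subspace of ${}^*\R$ have finite dimension modulo finite numbers. Then every separated family in it extends to one that spans it modulo finite numbers. Indeed, take a maximal separated extension $\xi$. Every infinite element $y$ has $y\sim\ell(\xi)$ for some form $\ell$, since otherwise $|y|$ could be added. Then $y-\ell(\xi)$ is finite or has the magnitude of a lower block, and we repeat.

Applying this to $Y(\Q^k)$ gives a basis $a_1,\dots,a_k$ of $\Q^k$ and an $m\le k$ such that $Y(a_1),\dots,Y(a_m)$ are separated and $Y(a_i)$ is finite for $i>m$. By (iii) and (iv), the numbers $\xi_i=U(a_i)$ for $i\le m$ are separated too.

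Let $\mathbb K$ be the real closure of $\R(\zeta)$ in ${}^*\R$. Its elements are values at $\zeta$ of real semialgebraic functions. Suppose that positive elements of $\mathbb K$ have logarithms that are linearly independent modulo finite numbers. In any non-zero real polynomial in these elements, one monomial dominates all others, so they are algebraically independent over $\R$. Thus $\log\mathbb K_{>0}$ has dimension at most $2k+1$ modulo finite numbers. Extend $\xi_1,\dots,\xi_m$ to a separated family $\xi_1,\dots,\xi_l$ that spans it modulo finite numbers. Every positive $y\in\mathbb K$ then satisfies
\begin{equation}\label{eq:monomial}
y\sim C_y\exp\ell_y(\xi)
\end{equation}
for a real $C_y>0$ and a form $\ell_y$, which may be zero.

For $i\le m$, let $\mu_i=\lambda^{a_i}>1$, and let $\nu=\ell_n$. Let $\phi(t)=(\log t)/(t-1)$, with $\phi(1)=1$. Define a form $\ell_i$ and a function $Z_i$ on $\R^l$ by
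\[
\begin{array}{lll}
\mu_i\text{ finite:}\quad&\ell_i=\ell_{n(\mu_i-1)},\quad&Z_i(x)=C_{n(\mu_i-1)}\,\phi(\st\mu_i)\,e^{\ell_i(x)},\\[2pt]
\mu_i\text{ infinite:}\quad&\ell_i=\ell_{\mu_i},&Z_i(x)=C_n\,e^{\nu(x)}\,\ell_i(x).
\end{array}
\]
In both cases $Y(a_i)\sim Z_i(\xi)$, and $\ell_i(\xi)$ and $\nu(\xi)$ are positive infinite. By (iii) and~\eqref{eq:lead}, \emph{$Z_i$ depends only on variables in blocks strictly below the block of $i$.} For infinite $\mu_i$, this uses $\log n\le\log Y(a_i)$.

\head{Step 3: Real points of $W$.}
Consider real vectors $x\in\R^l$ along some limiting process. We say that they \emph{imitate} $\xi$ if there are $S_0=1,S_1,S_2,\dots$ with $S_b/S_{b-1}\to\infty$ and $x_i/S_b\to c_i$ for all $i$ in block $b$. In that case
\begin{equation}\label{eq:imitate}
\ell(x)/S_{b(\ell)}\to c_\ell
\end{equation}
for every non-zero form $\ell$. This needs imitation only up to block $b(\ell)$.

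Fix semialgebraic functions $t_1,\dots,t_l$ with $t_i(\zeta)=e^{\xi_i}$, taking $t_i=r^{a_i}$ for $i\le m$. Write $t^\ell$ for the monomial $\exp\ell(\log t)$. Let $\mathcal Y$ consist of the functions $n$, $\mu_i$ and $n(\mu_i-1)$ for $i\le m$. Let $y_*$ be the maximum of $1/n$ and the absolute values of the relative errors in~\eqref{eq:monomial} for $y\in\mathcal Y$. This is a positive infinitesimal in $\mathbb K$. Put $\ell_*=\ell_{y_*}/2$, so that $c_{\ell_*}<0$ and $y_*\le\exp\ell_*(\xi)$.

Fix a real $\delta'>0$. Let $W'\subseteq W$ be the semialgebraic set of points where all $t_i$ are positive and
\begin{enumerate}
\item[(a)] $|y/(C_y\,t^{\ell_y})-1|\le t^{\ell_*}$ for all $y\in\mathcal Y$;
\item[(b)] for $m<i\le k$, both $\log r^{a_i}$ and $n(\lambda^{a_i}-1)$ are within $\delta'$ of the real constant $\st Y(a_i)$.
\end{enumerate}
By (ii) and the choice of $\ell_*$, we have $\zeta\in{}^*W'$.

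The map $t\colon W'\to t(W')$ has a semialgebraic right inverse $\omega$. By cell decomposition~\cite{Tame}, there are finitely many non-zero polynomials with the following property. Every set on which they have prescribed non-zero signs is either disjoint from $t(W')$, or contained in it with $\omega$ continuous on it. At $t(\zeta)=e^\xi$, each of these polynomials has the sign of its dominant monomial. The set $O$ with these signs is therefore contained in $t(W')$.

Let $x$ imitate $\xi$. By~\eqref{eq:imitate}, the same monomials eventually dominate at $e^x$, so $e^x\in O$. Consider the real point $(n,\lambda,r)=\omega(e^x)$ of $W'$. The errors in (a) are $e^{-\Omega(S_1)}$, and $\ell_i(x)$ and $\nu(x)$ are $\Omega(S_1)$. At this point we thus have $n=e^{\Omega(S_1)}$ and
\begin{equation}\label{eq:real}
\log r^{a_i}=x_i,\qquad n\log\lambda^{a_i}=Z_i(x)\bigl(1+O(1/S_1)\bigr)\qquad(i\le m).
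\end{equation}

\head{Step 4: Choosing the magnitudes.}
By~\eqref{eq:real}, we want $x_i\approx Z_i(x)$ for $i\le m$. Call a block \emph{bound} if it contains an index $i\le m$, and \emph{free} otherwise. Block $1$ is free, since every $Z_i$ involves a lower block. In each bound block $b$, fix such an index $i(b)$ and normalise the scale so that $c_{i(b)}=1$.

Let $\kappa_b=3^{-b}$ for $b\ge0$. For $\tau>1$ and $\theta\in\R^m$, define $x=x(\tau,\theta)$ block by block, starting from $S_0=1$. For $i$ in block $b$, put
\[
S_b=\begin{cases}\tau^{\kappa_b}S_{b-1}&b\text{ free},\\ Z_{i(b)}(x)&b\text{ bound},\end{cases}
\qquad
x_i=\begin{cases}\theta_iZ_i(x)&i\le m,\\ c_iS_b&i>m.\end{cases}
\]
This is well defined by Step 2, and continuous in $\theta$. We claim that, as $\tau\to\infty$ and $\theta\to(1,\dots,1)$,
\begin{equation}\label{eq:claim}
x_i/S_b\to c_i\ \text{ for $i$ in block $b$},\qquad\text{and eventually}\quad S_b\ge\tau^{\kappa_b}S_{b-1}.
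\end{equation}
In particular, $x$ imitates $\xi$.

We use induction on $b$. For free blocks there is nothing to show. Let $b$ be bound. All forms used below involve only blocks below $b$, so~\eqref{eq:imitate} applies to them.

Let $j\le m$ lie in block $b$. By (iv), $Z_j(\xi)/Z_{i(b)}(\xi)$ has standard part $c_j$, and $\mu_j$ and $\mu_{i(b)}$ are both finite or both infinite. If they are finite, then $\ell_j-\ell_{i(b)}$ is finite at $\xi$, hence zero, and $Z_j/Z_{i(b)}$ is constant. If they are infinite, then $Z_j/Z_{i(b)}$ is a quotient of two forms. In both cases it tends to $c_j$, which proves the first part of~\eqref{eq:claim}.

For the second part, let $b'$ be the highest bound block below $b$, or $0$ if there is none. The blocks in between are free, and $\sum_{j>b'}\kappa_j\le\kappa_{b'}/2$. So it suffices to show $S_b/S_{b'}=\Omega(\tau^{\kappa_{b'}})$. Write $i=i(b)$, and $i'=i(b')$ if $b'>0$. By (iv), $\log\mu_{i'}\ll\log\mu_i$. Recall that $S_1=\tau^{1/3}$. There are three cases.
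\begin{itemize}
\item \emph{$\mu_i$ is finite.} Then $b'=0$ or $\mu_{i'}$ is finite. So $S_b/S_{b'}$ is a positive constant times $e^{\ell(x)}$, where $\ell$ is $\ell_i$ or $\ell_i-\ell_{i'}$, respectively. As $\ell(\xi)$ is positive infinite, the quotient is $e^{\Omega(S_1)}$.
\item \emph{$\mu_i$ is infinite and $h:=b(\ell_i)\ge b'$.} Then $S_b=\Theta(e^{\nu(x)}S_h)$ and $S_h\ge S_{b'}$. Again the quotient is $e^{\Omega(S_1)}$.
\item \emph{$\mu_i$ is infinite and $h<b'$.} If $\mu_{i'}$ is infinite, then $b(\ell_{i'})<h$. If it is finite, then $\nu-\ell_{i'}$ is zero or positive infinite at $\xi$. Either way $S_{b'}=O(e^{\nu(x)}S_{h-1})$. So the quotient is $\Omega(S_h/S_{h-1})=\Omega(\tau^{\kappa_h})$, and $\kappa_h>\kappa_{b'}$.
\end{itemize}
This proves~\eqref{eq:claim}.

\head{Step 5: A fixed point.}
By Steps 3 and 4, there are $\eta\in(0,1)$ and $\tau_0$ with the following property. For all $\tau\ge\tau_0$ and $\theta\in[1-\eta,1+\eta]^m$, we have $e^x\in O$ and $Z_i(x)>0$, and the estimates of Step 3 hold with uniform constants. For fixed $\tau$, consider the map
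\[ \theta\ \longmapsto\ \Bigl(\frac{n\log\lambda^{a_i}}{Z_i(x)}\Bigr)_{i\le m},\qquad\text{where } x=x(\tau,\theta)\text{ and }(n,\lambda,r)=\omega(e^x). \]
It is continuous, and by~\eqref{eq:real} its coordinates are $1+O(\tau^{-1/3})$. For large $\tau$ it maps the cube into itself, so it has a fixed point by Brouwer's theorem. (For $m=0$ this is vacuous.) At the corresponding point of $W$,
\[ \log r^{a_i}=x_i=\theta_iZ_i(x)=n\log\lambda^{a_i}\qquad(i\le m). \]
For $i>m$, condition (b) gives $|\log r^{a_i}-n\log\lambda^{a_i}|\le2\delta'+O(1/n)$. The $a_i$ form a basis that was chosen before $\delta'$. For small $\delta'$ and large $\tau$, we therefore have $|\log r_j-n\log\lambda_j|\le\delta$ for all $j$. Also $n\to\infty$ as $\tau\to\infty$.

So the set of real $n$ for which such a point exists is unbounded above. It is definable in the real exponential field. By Wilkie's theorem~\cite{Wilkie}, every definable subset of $\R$ is a finite union of points and intervals. Hence the set contains all sufficiently large $n$.\qed

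\subsection{Proof of Theorems~\ref{thm:ratio} and~\ref{thm:main} and of the corollaries}
\begin{proof}[of Theorem~\ref{thm:ratio}]
Multiplying each argument of $\sh$ by a factor in $[e^{-\delta},e^{\delta}]$ changes its value by at most $\delta$. Indeed, the value is unchanged if an argument is zero, and otherwise it is a $\frac14$-Lipschitz function of $\log(F/G)$.

Suppose that Algorithm~\ref{alg:main} returns at stage $M$. Let $N=Ln+h$ with $n\ge M$, and let $u\in R$. The point with $r_j=\lambda_j(u)^n$ lies in $E_M$, and hence outside $W_h(\sigma_M+3\delta)$. By Theorem~\ref{thm:normal}, $\sh(F_N(u),G_N(u))\le\sigma_M+4\delta$. Thus $\sigma_M\le\sigma\le\sigma_M+\eps$.

Suppose that it never returns. For large $M$ we have $\sigma_M\ge\sigma-\delta$, and so $W_h(\sigma_M+3\delta)\subseteq W_h(\sigma+2\delta)$. For some $h$, the set $W_h(\sigma+2\delta)$ then meets infinitely many $E_M$, and hence all of them. Theorem~\ref{thm:powers} gives a point of this set with an integer $n\ge n_0$ and with each $r_j$ within a factor $e^{\pm\delta}$ of $\lambda_j(u)^n$. Replacing $r_j$ by $\lambda_j(u)^n$ lowers the share by at most $\delta$, and so does passing to $F_{Ln+h}$ and $G_{Ln+h}$. The resulting share exceeds $\sigma$, a contradiction.\qed
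\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $F_N=D_Nf_N$ and $G_N=D_N(1-f_N)$. By Lemma~\ref{lem:transfer}, Theorem~\ref{thm:ratio} applies to
\[ \sh(D_N^2I_N^-,D_N^2I_N^+),\qquad \sh(F_N,G_N)=f_N,\qquad \sh(G_N,F_N)=1-f_N . \]
This covers $\beta$ and the extremal probabilities. For the defect, use the semialgebraic set of admissible pairs $(u,u')$, and let primes denote evaluation at $u'$. Then
\[ \tfrac12\,(1+f_N-f_N')=\sh\bigl(F_ND_N'+G_N'D_N,\ G_ND_N'+F_N'D_N\bigr), \]
and both arguments are positive sequences. Apply Theorem~\ref{thm:ratio} with $\eps/2$, and let $N_0$ be the largest of the four cutoffs.\qed
\end{proof}

Corollary~\ref{cor:decide} follows from Theorems~\ref{thm:index} and~\ref{thm:main}.

For Corollary~\ref{cor:pieces}, apply Theorem~\ref{thm:normal} to $F$ and $G$ with $\delta\le\eps$. For $n\ge n_0$, it shows that $f_{Ln+h}(u)$ is within $\eps$ of a function of $(u,n)$ that is definable in the real exponential field. The finitely many remaining $f_N$ are semialgebraic. The restrictions to segments thus form finitely many definable families of functions of one variable. In an o-minimal structure, the number of monotonic pieces in such a family is uniformly bounded~\cite{Tame,Wilkie}.\qed

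\subsection{Proof of Theorem~\ref{thm:limits}}
\head{Part 1.}
Akshay \emph{et al.}~\cite{AAOW} reduce Positivity to the following question: given a rational stochastic matrix $P$ and a rational $c\in[0,1]$, is there an $N$ with $P^N(1,2)>c$? Consider the following template. With probability $p$, it tosses a coin that accepts with probability $c$. Otherwise it runs $P$ for $N$ steps from state $1$, and accepts if it ends in state $2$. Then $\partial_pf_N=c-P^N(1,2)$. So all instances are monotonic increasing on $(0,1)$ iff the answer is no.

\head{Part 2.}
It is undecidable whether a polynomial $\Phi\in\mathbb Z[x_1,\dots,x_k]$ has a root in positive integers (Hilbert's tenth problem). Take parameters $x_1,\dots,x_k,b,s,r$ and the region
\[ \Phi(x)=0,\quad x_j\ge1,\quad 0<r<1,\quad 0<s\le b\le\frac1{C\,(x_1+\dots+x_k)^{\deg\Phi+2}} . \]
Here $C\ge100$ is computed from the coefficients of $\Phi$, by bounding its gradient, so that changing each $x_j$ by at most $13bx_j^2$ changes $\Phi$ by less than $1$. If the region is empty, then $\Phi$ has no such root, so assume that it is not.

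Two independent races as in Example~\ref{ex:race} have different winners with probability $H(A,B)=2AB/(A+B)^2\le1/2$. If $H(A,B)>1/4$, then $|\log(A/B)|<2$. Running such tests in sequence gives a template with reachability probability
\[ f=\bigl(1-(1-sb)^{N_0}\bigr)\cdot H\bigl((1-s)^{N_0},r\bigr)\cdot\prod_{j=1}^kH\bigl((1-sx_j)^{N_0},r^{N_j}\bigr), \]
for which the region is graph-preserving.

Suppose that $(N_1,\dots,N_k)$ is a root. Put $x_j=N_j$, fix an admissible $b$, and let $s=N_0^{-2/3}$ and $r=(1-s)^{N_0}$. As $N_0\to\infty$, we have $N_0s\to\infty$ and $N_0s^2\to0$, so $f\to2^{-k-1}$.

Conversely, suppose that $f>2^{-k-2}$ somewhere. Then the first factor exceeds $1/2$ and every other factor exceeds $1/4$. Let
\[ E=-N_0\log(1-s),\qquad y_j=\frac{\log(1-sx_j)}{\log(1-s)} . \]
Since $sx_j\le1/100$, we have $x_j\le y_j\le x_j+bx_j^2$. As $(1-s)^b\le1-sb$, the first factor gives $bE\ge\log2>2/3$. The other factors give $|E+\log r|<2$ and $|y_jE+N_j\log r|<2$. Hence
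\[ |N_j-y_j|\le(2N_j+2)/E\le6bN_j . \]
This implies $N_j\le2x_j$, and then $|N_j-x_j|\le13bx_j^2$. By the choice of $C$, the integer $\Phi(N_1,\dots,N_k)$ is $0$.

So $\sup f=2^{-k-1}$ if $\Phi$ has a root in positive integers, and $\sup f\le2^{-k-2}$ otherwise. Finally, append a step that succeeds with probability $1-p$, for a fresh parameter $p\in(0,1)$. The defect of the new template in $p$ equals $\sup f$.\qed

\end{document}
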